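\documentclass[conference,onecolumn]{IEEEtran}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{cite}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\F}{\mathbb{F}_q}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}

\title{A Short Proof of the Storage-Repair Bandwidth Trade-off for Partial Failure and Broadcast Repair}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Functional repair is considered in a caching system where any $k$ of $n$ nodes must recover a file, and where $r$ nodes at a time lose some of their packets and are repaired by broadcasts from the others. The trade-off theorem of Mital, Kralevska, G\"und\"uz and Ling for this system is given a short, self-contained proof. One inequality on the dimension of a subspace, preserved by every repair, takes the place of the flow graphs, their cut analysis and the network coding theorem. It shows that linear codes are optimal for all $k$ and $r$, over one sufficiently large field and for an unlimited number of repairs. When $r$ divides $k$ and $k\le n-r$, the closed form of the trade-off follows from an identity for sums of ceilings. The original statement omits the condition $k\le n-r$ and has a stray factor $r$ in one coefficient; examples show that both corrections are needed.
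\end{abstract}

\section{Introduction}
A file cached at the edge of a wireless network should stay available when the caches lose data. Suppose that it is coded over $n$ nodes so that any $k$ of them can deliver it. To spare the backhaul, lost data is rebuilt from transmissions of the other nodes, whose total size is the \textit{repair bandwidth}. Nodes that store more can be repaired with less, and the problem is to determine this trade-off exactly.

Dimakis et al.\ \cite{dimakis} solved the problem for the complete failure of one node at a time. They represent each history of failures by an information flow graph, bound all cuts of all these graphs, and obtain codes from the multicast theorem of network coding. Hu, Sung and Chan \cite{hu16,hu17} did the same for $r$ complete failures repaired by broadcast, and Zorgui and Wang \cite{zorgui} for the equivalent centralized model. There the smallest cut is a minimum over all ways of splitting $k$ into parts of size at most $r$. It is evaluated in \cite{zorgui} by repeatedly exchanging and merging parts.

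Gerami, Xiao and Skoglund \cite{gerami} studied \textit{partial failures}, in which a node keeps some of its packets. Mital, Kralevska, G\"und\"uz and Ling \cite[Theorem~1]{mital18} gave the trade-off curve for broadcast repair of $r$ partial failures, and theirs is the theorem proved here. Both \cite{mital18} and its journal version \cite{mital21} rest on flow graphs and the multicast theorem.

The field supplied by the multicast theorem grows with the number of repairs. For complete failures, fixed fields were obtained by Wu \cite{wu} through path weaving, by Hu, Shum and Sung \cite{hu14} and then in \cite{hu17} through generic codes on a refined flow graph, and by Gao and Shum \cite{gao1,gao2}, with optimal disk access, through gammoids. These works maintain rank conditions from one repair to the next and justify them by paths in a graph. Invariants on the stored subspaces also underlie the framework of Hollmann and Poh \cite{hollmann} and the randomized construction in \cite{mital21}.

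In this paper the code is the familiar generic one, going back to Li, Yeung and Cai \cite{lyc} and used for storage in \cite{hu14,hu17}. The converse is the usual cut-set argument, written as a count. The simplification comes from two other steps. First, the code is verified directly, by showing that inequality \eqref{eq:inv} survives one round of repair. No graph, path or flow is needed. Second, the minimum over splittings of $k$ is evaluated at once by identity \eqref{eq:window}. The proof quotes no outside result beyond elementary linear algebra. It also allows an adversary to choose the erased packets in every round, forever.

\textbf{\textit{Notations}}. We write $[i:j]=\{i,\ldots,j\}$, $[j]=[1:j]$ and $x^+=\max\{x,0\}$. Sets of nodes are written in calligraphic letters, and $\F$ is the field with $q$ elements.

\section{System Model}\label{sec:model}
Fix integers $1\le k\le n$ and $1\le r<n$. A \textit{packet} is a symbol from an alphabet of size $q\ge2$. A file of $M$ packets is encoded into $n$ nodes, each holding $\alpha$ packets, after which the source leaves.

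In each round an arbitrary set of $r$ nodes becomes \textit{faulty}, and the other nodes are \textit{complete}. A faulty node keeps an arbitrary set of $\alpha_1=\rho\alpha$ of its packets, its \textit{survivors}, where $0\le\rho\le1$. Every complete node broadcasts $\beta$ packets computed from its contents, so the repair bandwidth is $\gamma=(n-r)\beta$. Every faulty node then computes its new contents from its survivors and the broadcasts. Repair is functional: the new contents may differ from the old. The encoding and decoding maps may depend on the failures so far, which are known to all parties.

\begin{definition}
A code with parameters $(M,\alpha,\alpha_1,\beta)$ is a choice of these maps such that any $k$ nodes determine the file, initially and after every sequence of rounds. A tuple $(n,k,\gamma,\alpha,r,\rho)$ is feasible for the file size $M$ if $(M,\alpha,\rho\alpha,\gamma/(n-r))$ is a limit of positive multiples of parameter vectors of codes.
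\end{definition}

The multiples account for the choice of unit, bits or packets. The limit will be needed only when the sizes have irrational ratios.

\subsection{Walks and their costs}
A \textit{walk} to $t$ goes from $0$ to $t$ by integer steps $v\to v+u$ with $1\le u\le r$. Such a step costs
\begin{equation}\label{eq:cost}
c(v,u)\triangleq\min\{u\alpha,\ u\alpha_1+(n-r-v)^+\beta\}.
\end{equation}
Let $\varphi(t)$ be the least total cost of a walk to $t$, with $\varphi(0)=0$. For $\alpha_1=0$ and $k\le n-r$, the number $\varphi(k)$ is the cut-set expression of \cite[Theorem~1]{zorgui}; see also \cite{hu17}. Appending a step to a walk, or shortening its last step by one, gives
\begin{align}
\varphi(v+u)&\le\varphi(v)+c(v,u),\qquad u\in[r],\label{eq:step}\\
\varphi(v)&\le\varphi(v+1)\le\varphi(v)+\alpha.\label{eq:lip}
\end{align}

\begin{proposition}\label{prop:main}
Let $M\ge1$, $\alpha\ge\alpha_1\ge0$ and $\beta\ge0$ be integers. Every code with these parameters satisfies $M\le\varphi(k)$. Conversely, if $M\le\varphi(k)$, then there is a linear code over every field $\F$ with $q>2^{(n+r)\alpha+\gamma}$.
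\end{proposition}

The proof is given in the next section.

\section{Storage-Bandwidth Trade-off}\label{sec:tradeoff}
Take first $n=4$ and $k=r=2$. There are two walks to $2$. The single step costs $\min\{2\alpha,2\alpha_1+2\beta\}$, and the two unit steps cost $\min\{\alpha,\alpha_1+2\beta\}$ and $\min\{\alpha,\alpha_1+\beta\}$. Put the price $\min\{\alpha,\alpha_1+\beta\}$ on each of the positions $1$ and $2$. Every step costs at least the prices of the positions it covers, and the single step costs exactly that, so it is optimal. The same reasoning will give the general formula.

\begin{theorem}[{\cite[Theorem~1]{mital18}}, corrected]\label{thm:main}
Let $M>0$ and $\gamma\ge0$. There is a threshold $\alpha^*=\alpha^*(n,k,\gamma,r,\rho)\in(0,\infty]$ such that $(n,k,\gamma,\alpha,r,\rho)$ is feasible with linear codes if $\alpha\ge\alpha^*$, and is not feasible with any codes if $\alpha<\alpha^*$. If $r$ divides $k$ and $k\le n-r$, then
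\begin{equation}\label{eq:threshold}
\alpha^*=\begin{cases}
\dfrac{M}{k}, & \gamma\in[f(0),\infty),\\[2ex]
\dfrac{M-g(i)\gamma}{k-ir(1-\rho)}, & \gamma\in[f(i),f(i-1)],\quad i\in[k/r-1],
\end{cases}
\end{equation}
where
\begin{align}
f(i)&\triangleq\frac{2M(1-\rho)(n-r)}{(2k-r(i+1)(1-\rho))i+\frac{2k}{r}(n-k)},\label{eq:f}\\
g(i)&\triangleq\frac{(2n-2k-r+ir)\,i}{2(n-r)}.\label{eq:g}
\end{align}
\end{theorem}

The statement printed in \cite{mital18} has $r\,g(i)$ in place of $g(i)$. It also leaves out the condition $k\le n-r$, which is explicit in \cite{mital21}. Examples~\ref{ex:g} and~\ref{ex:n} show that the formula is false if either correction is dropped.

\begin{proof}[Proof of Proposition~\ref{prop:main}]
\textit{Converse.} Follow a cheapest walk to $k$, running one round for each step $v\to v+u$. In that round let the nodes $[v+1:v+r]$ fail, or the last $r$ nodes if $v+r>n$, each keeping its first $\alpha_1$ packets. The contents of the nodes $[v+u]$ after the round are determined by those of the nodes $[v]$ before it, together with $c(v,u)$ further packets:
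\begin{itemize}
\item If $v+r\le n$, the nodes $[v]$ are complete. It suffices to reveal either the $u\alpha$ packets now in the nodes $[v+1:v+u]$, or their $u\alpha_1$ survivors and the $(n-r-v)\beta$ packets broadcast from outside $[v]$.
\item If $v+r>n$, all complete nodes lie in $[v]$, so all broadcasts are determined. The $u\alpha_1$ survivors of the nodes $[v+1:v+u]$ suffice.
\end{itemize}
Thus $\varphi(k)$ packets determine the final contents of the nodes $[k]$, and hence the file. Therefore $q^M\le q^{\varphi(k)}$.

\smallskip
\textit{The code.} Let $M\le\varphi(k)$. Identify a linear packet with its coefficient vector in $\F^M$; packets with equal vectors are still counted separately. We keep a list of vectors and make packets one at a time by the following rule.
\begin{quote}
To make a packet \textit{from} a subspace $K$, choose a vector of $K$ outside every subspace that is spanned by listed vectors and does not contain $K$. Append it to the list.
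\end{quote}
Initially the list is empty, and the $n\alpha$ stored packets are made from $\F^M$. At the start of a round the list is reset to the $n\alpha$ \textit{old} packets, those stored just before the failure. Each complete node $j$ makes its $\beta$ broadcast packets from the span $K_j$ of its contents. Each faulty node $j$ keeps its survivors and makes $\alpha-\alpha_1$ packets from the span $K_j$ of its survivors and all the broadcasts. The list never has more than $(n+r)\alpha+\gamma$ entries. So there are fewer than $q$ subspaces to avoid, each containing at most a fraction $1/q$ of $K$, and the rule can always be followed.

\smallskip
\textit{The invariant.} Let $N(U,\cP)$ count the packets that lie in $U$ and are currently stored at nodes outside $\cP$. We claim that, initially and after every round, for every proper subspace $U$ of $\F^M$ there is a set $\cP\subseteq[n]$ with
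\begin{equation}\label{eq:inv}
\dim U\ \ge\ \varphi(|\cP|)+N(U,\cP).
\end{equation}
This is enough. If the contents of some $k$ nodes spanned a proper subspace $U$, then \eqref{eq:inv} and \eqref{eq:lip} would give the contradiction
\[
\dim U\ge\varphi(|\cP|)+(k-|\cP|)^+\alpha\ge\varphi(k)\ge M.
\]

To prove the claim, fix $U$. Call a newly made packet \textit{fresh} if it lies in $U$ but was made from a subspace $K\not\subseteq U$. By the rule, a fresh packet is outside the span of the earlier listed packets in $U$, because that span does not contain $K$. Initially all packets in $U$ are fresh, so \eqref{eq:inv} holds with $\cP=\emptyset$.

Now consider a round, and let $U_0$ be the span of the old packets in $U$. By induction some $\cP$ satisfies \eqref{eq:inv} for $U_0$ before the round. Take a largest such $\cP$ and put $v=|\cP|$. Then $K_j\not\subseteq U$ for every complete node $j\notin\cP$. Otherwise adding $j$ to $\cP$ would lower $N$ by $\alpha$ and, by \eqref{eq:lip}, raise $\varphi$ by at most $\alpha$.

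\textit{Mark} the fresh packets of this round, and the old packets in $U$ that were stored outside $\cP$. Then
\begin{equation}\label{eq:marked}
\dim U\ \ge\ \dim U_0+\#\{\text{fresh packets}\}\ \ge\ \varphi(v)+\#\{\text{marked packets}\}.
\end{equation}
Let $\cD$ be the set of faulty nodes $j\notin\cP$ with $K_j\subseteq U$, and put $u=|\cD|\le r$. Every packet in $U$ that is now stored outside $\cP\cup\cD$ is old or fresh, and so is marked. If $u=0$, this proves \eqref{eq:inv}.

If $u>0$, then $U$ contains the survivors of $\cD$ and all the broadcasts. Hence two more families are marked: the $u\alpha_1$ survivors of $\cD$, which are old, and the broadcasts of the complete nodes outside $\cP$, which are fresh. There are at least $(n-r-v)^+$ such nodes. By \eqref{eq:marked} and \eqref{eq:step},
\[
\dim U\ \ge\ \varphi(v)+u\alpha_1+(n-r-v)^+\beta+N(U,\cP\cup\cD)\ \ge\ \varphi(v+u)+N(U,\cP\cup\cD),
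\]
which is \eqref{eq:inv} for the set $\cP\cup\cD$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
As a function of $(\alpha,\alpha_1,\beta)$, the cost $\varphi(k)$ is continuous, homogeneous of degree one and nondecreasing in each variable. So by Proposition~\ref{prop:main} a feasible tuple satisfies $M\le\varphi(k)$. Conversely, if $M\le\varphi(k)$, multiply all sizes by a large integer, round $M$ down and round $\alpha,\alpha_1,\beta$ up. The inequality persists, and Proposition~\ref{prop:main} gives linear codes whose rescaled parameters tend to the given ones. Thus $\alpha^*$ is the least $\alpha$ for which $\varphi(k)\ge M$ with $\alpha_1=\rho\alpha$, or $\infty$ if there is none.

\smallskip
\textit{The cheapest walk.} Let $k=mr\le n-r$, and put $w_j\triangleq(n/r-\lceil j/r\rceil)\beta$. These numbers are nonnegative for $j\le k+r$. We have $\sum_{j=v+1}^{v+r}\lceil j/r\rceil=v+r$, a form of Hermite's identity: it holds for $v=0$, and both sides grow by one when $v$ does. Hence
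\begin{equation}\label{eq:window}
w_{v+1}+\cdots+w_{v+r}=(n-r-v)\beta .
\end{equation}
Give position $j\in[k]$ the price $\min\{\alpha,\alpha_1+w_j\}$. By \eqref{eq:cost} and \eqref{eq:window}, a step $v\to v+u\le k$ costs at least the sum of the prices of $v+1,\ldots,v+u$. Equality holds for each step of the walk $0\to r\to\cdots\to k$, because $w_j$ is constant on such a step. This walk is therefore a cheapest one. Listing its steps from last to first, we get
\begin{equation}\label{eq:phi}
\varphi(k)=\sum_{j=0}^{m-1}\min\{r\alpha,\ r\rho\alpha+(n-k+jr)\beta\}=k\alpha+\sum_{j=0}^{m-1}\min\{0,\delta_j\},
\end{equation}
where $\delta_j\triangleq(n-k+jr)\beta-r(1-\rho)\alpha$ is nondecreasing in $j$.

\smallskip
\textit{Solving for $\alpha$.} For $i\in[0:m-1]$ let
\[
L_i\triangleq k\alpha+\delta_0+\cdots+\delta_{i-1}=(k-ir(1-\rho))\alpha+g(i)\gamma .
\]
By \eqref{eq:phi}, $\varphi(k)\le L_i$, with equality if $\delta_{i-1}\le0\le\delta_i$ (for $i=0$, if $0\le\delta_0$). The equations $\delta_i=0$ and $L_i=M$ are equivalent to
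\[
r(1-\rho)\alpha=(n-k+ir)\beta,\qquad k\alpha-\tfrac12\,ri(i+1)\beta=M,
\]
and their unique solution has $\gamma=f(i)$. Along the line $L_i=M$, the value of $\alpha$ is nonincreasing in $\gamma$, so every $\delta_j$ increases with $\gamma$. On this line $\delta_i$ vanishes at $\gamma=f(i)$. For $i\ge1$, $\delta_{i-1}$ vanishes at $\gamma=f(i-1)$, since $L_i=L_{i-1}+\delta_{i-1}$. So for $\gamma\in[f(i),f(i-1)]$, or $\gamma\ge f(0)$ if $i=0$, the point on the line has $\varphi(k)=L_i=M$, while any smaller $\alpha$ has $\varphi(k)\le L_i<M$. This is \eqref{eq:threshold}.
\end{proof}

Setting $i=0$ and $i=m-1$ in the last pair of equations gives the two ends of the curve.

\begin{corollary}
If $r$ divides $k$ and $k\le n-r$, then the least storage is $\alpha=M/k$, and the least bandwidth at this storage is $\gamma=\frac{Mr(n-r)(1-\rho)}{k(n-k)}$.
\end{corollary}

\begin{corollary}\label{cor:mbr}
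Under the same assumptions, the curve \eqref{eq:threshold} ends at
\[
\alpha=\frac{2M(n-r)}{k\,(2n-k(1-\rho)-r(1+\rho))},\qquad \gamma=r(1-\rho)\alpha .
\]
\end{corollary}

\begin{remark}
The end point in Corollary~\ref{cor:mbr} is called the minimum repair bandwidth point in \cite{mital18,mital21}. The last step of the proof, with $i=m$ and only the condition $\delta_{m-1}\le0$, covers the smaller bandwidths $\gamma<f(m-1)$. For $\rho>0$ it gives $\alpha^*=(M-g(m)\gamma)/(k\rho)$. For $\rho=0$ we have $\varphi(k)\le g(m)\gamma<M$, so $\alpha^*=\infty$.
\end{remark}

\begin{remark}
A network code on a flow graph of \cite{mital18} may depend on the whole failure history in advance, and may choose which $\alpha_1$ functions of a node's contents survive. The converse above fixes a single history and uses only the number of survivors, so it applies to these codes as well. The code above needs neither freedom. Hence Theorem~\ref{thm:main} holds in both models. Allowing errors does not help either: on that history, any decoder is correct for at most a fraction $q^{\varphi(k)-M}$ of the files.
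\end{remark}

\section{Special Cases}\label{sec:examples}
\begin{example}\label{ex:g}\normalfont
Let $n=6$, $k=4$, $r=2$ and $\rho=\frac12$. Then $f(0)=\frac M2$, $f(1)=\frac{2M}{7}$ and $g(1)=\frac12$. At $\gamma=\frac M2$ both lines of \eqref{eq:threshold} give $\alpha^*=\frac M4$. With the coefficient $r\,g(1)=1$ printed in \cite{mital18}, the second line would give $\frac M6$, and four nodes would hold only two thirds of the file. The factor $r$ is a slip in the last substitution of \cite{mital18}: the piecewise linear capacity computed there agrees with \eqref{eq:phi}.
\end{example}

\begin{example}\label{ex:n}\normalfont
Let $r$ divide $k$, with $k<n<k+r$ and $\rho<1$; for instance, $n=5$, $k=4$ and $r=2$. Formula \eqref{eq:threshold} would make $\alpha=M/k$ feasible for large $\gamma$. However, $n-r$ unit steps followed by one step of length $u=k-n+r$ show that
\[
\varphi(k)\le(n-r)\alpha+u\rho\alpha<k\alpha
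\]
for every $\gamma$. So the formula fails for all these parameters. In the only other excluded case, $n=k$, the number $f(0)$ is undefined.
\end{example}

\begin{example}\normalfont
The criterion $M\le\varphi(k)$ needs neither divisibility nor $k\le n-r$. Let $n=4$, $k=3$, $r=2$ and $\rho=\frac12$. The walk $0\to2\to3$ costs at most $\frac52\alpha$, so $\alpha\ge\frac{2M}{5}$ is necessary. At $\alpha=\gamma=\frac{2M}{5}$ each of the three walks to $3$ costs exactly $M$, so this point is feasible, as found in \cite[Example~1]{mital18}.
\end{example}

\section{Results and discussion}
A proof of achievability by flow graphs has three parts. One must bound every cut of every graph in the family, minimize the resulting expression, and turn the cut bound into a code through the max-flow min-cut theorem and a multicast construction. For unlimited repairs over a fixed field, the last part needs a further argument such as that of \cite[Section~V]{hu17}.

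Here the induction for \eqref{eq:inv} replaces the first and third parts, including that further argument. The inequality can be read as a cut bound for an arbitrary set of stored packets, in which the entire past is summarized by the number $\varphi(|\cP|)$. Since it is proved for dimensions from the start, nothing has to be converted from cuts to paths or from paths to vectors.

Identity \eqref{eq:window} replaces the second part, which for $\rho=0$ is done by Lemmas~1--3 of \cite{zorgui} and a termination argument. This part cannot be skipped. The cut computation in \cite{mital18} lets every round contribute $r$ new nodes, and Example~\ref{ex:n} shows that rounds contributing fewer can be cheaper. The condition $k\le n-r$ rules this out, and it is used for that purpose through the nonnegativity of the numbers $w_j$.

The argument proves existence only. Its field is large and its rule for choosing vectors is not meant to be efficient; constructions aimed at low complexity or low disk access are given in \cite{mital21,gao1,gao2}. When $r$ does not divide $k$, the threshold is determined here by $M\le\varphi(k)$, and the separate closed form stated in \cite[Theorem~2]{mital18} is not addressed.

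\section{Conclusion}
With functional broadcast repair of $r$ partial failures, a file of size $M$ can be maintained exactly when $M\le\varphi(k)$. Necessity is a count of packets, and sufficiency follows from one dimension inequality for a generic linear code over a large enough field. For $r$ dividing $k$ and $k\le n-r$, steps of length $r$ form a cheapest walk, which gives the trade-off curve of Mital et al.\ with its coefficient corrected.

\end{document}
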